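\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[WLSE and Fisher information]{Weighted least squares and the Fisher information of discretely observed diffusions with singular drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
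We determine, up to a constant factor, the Fisher information about the drift for several classes of discretely observed reversible diffusions. It is given by a variational formula in which no transition density appears. The factor is $16$ for every Langevin diffusion with a convex potential, whatever the dimension, the sampling step and the singularity of the drift. The formula also holds for Cox--Ingersoll--Ross, Wishart and Wright--Fisher processes, without the Feller condition. Its minimizer provides the weights of a least squares estimator which is efficient up to the same factor. We deduce the minimax rates for these processes when the boundary is reached, and the information about the inverse temperature of colliding Dyson particles, uniformly in their number.
\end{abstract}
\maketitle

\section{Introduction}

Square-root diffusions are the standard models for random quantities confined to a cone or a simplex, such as variances, covariance matrices and gene frequencies. In the Heston model \cite{Hes}, the variance of an asset is the Cox--Ingersoll--Ross (CIR) process
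\begin{equation}\label{cir}
\mathrm{d}X_t=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\qquad a>0,\ b<0 .
\end{equation}
Calibration often gives $a<2$. The Feller condition then fails, the process visits zero, and the integral $\int_0^T X_t^{-1}\dd t$ in the maximum likelihood estimator (MLE) explodes, see \cite{Ov}.

Following Wei and Winnicki \cite{WW}, du Roy de Chaumaray \cite{dR} replaced $1/X_t$ by $1/(X_t+c)$. She proved that the resulting weighted least squares estimator (WLSE) is consistent and asymptotically normal for every $a>0$. Her work raises two questions. How much information do such weights lose? And how should the singular weight be regularized? Her simulations favor a small $c$, but the variance grows again when $c$ is very small.

A continuous record reveals $a$ as soon as zero is hit \cite{Ov}. The meaningful benchmark is therefore the information in a sample $X_0,X_\Delta,\dots,X_{n\Delta}$, whose horizon we denote by $T=n\Delta$. For smooth elliptic diffusions and $\Delta\to0$, Gobet \cite{Go} showed that it is equivalent to the information in the whole path. This was extended to \eqref{cir} for large $a$ in \cite{BKT}, and for $a>2$ in \cite{Ni}. Outside this regime, information bounds have relied on fine properties of the transition density in a fixed dimension, as in \cite{AG} and \cite{Nic}. For Wishart processes, the MLE of the degree of freedom in \cite{AKR} is undefined when the boundary is reached, and discrete sampling is left open there. For Wright--Fisher diffusions, \cite{Je} describes the singularity of the laws of the continuous paths. Particle systems with singular repulsion are considered in \cite{AMS}.

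We answer both questions in a setting which contains these models. Let $X$ be reversible, with an invariant law $\mu_\theta$ proportional to $e^{\theta V-U}$ and with Dirichlet form $\cE$. We prove that the Fisher information $I_\Delta$ of one transition satisfies
\begin{equation}\label{law}
J_\Delta\le I_\Delta\le C_*J_\Delta,\qquad
J_\Delta=\min_f\Big\{\int (V-f)^2\dd\mu_\theta+\frac\Delta2\,\cE(f)\Big\},
\end{equation}
where $C_*=16$ for all log-concave Langevin diffusions. The choice $f=V$ gives the bound provided by Girsanov's theorem, which is infinite below the Feller threshold. The choice of a constant $f$ gives the information in one draw from $\mu_\theta$. The gradient of the minimizer is a weight for which the WLSE has variance at most $1/J_\Delta$. For \eqref{cir}, $V$ is a multiple of $\log x$, and the same multiple of $\log(x+\Delta)$ attains the order of the minimum. This is the weight of \cite{dR} with $c=\Delta$.

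In discrete time, the WLSE belongs to the class of estimators of Hansen and Scheinkman \cite{HS} and Kessler \cite{Ke}. For regular models, this class is known to be efficient in the limit $\Delta\to0$, see \cite{CHLS} and \cite{Ja}. The first inequality in \eqref{law} uses only reversibility and is in substance due to Kessler, Schick and Wefelmeyer \cite{KSW}. Our main contribution is the second one, which shows that no other procedure can do much better, at any step and in any dimension. Its proof combines time reversal with the $\Gamma_2$ calculus of Bakry and \'Emery \cite{BGL}. We also mention that Lu \cite{Lu} recently obtained polynomial rates for the WLSE of null recurrent branching processes.

Section 2 states the results and Section 3 computes the variance of the WLSE. Section 4 gathers estimates on the semigroups. Sections 5 to 7 contain the remaining proofs, and Section 8 returns to the choice of $c$.

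\section{Main results}

Let $E$ be an open convex subset of a Euclidean space and let $A$ be a smooth field of positive definite matrices on $E$. Set $\Gamma(f,g)=\nabla f^\intercal A\nabla g$ and $\Gamma(f)=\Gamma(f,f)$. For $\theta$ in an open convex set $\Theta\subset\dR^p$, consider the probability measure
\[
\mu_\theta(\mathrm{d}x)\propto e^{-U_\theta(x)}\dd x,\qquad U_\theta=U-\theta\cdot V .
\]
Here $U$ and $V$ are locally Lipschitz on $E$, and $1,V_1,\dots,V_p$ are linearly independent. Let $\cA$ be the algebra of bounded locally Lipschitz functions $f$ such that $\Gamma(f)$ is bounded. The closure of $\cE_\theta(f)=\int\Gamma(f)\dd\mu_\theta$ on $\cA$ defines a generator $L_\theta$, a semigroup $P^\theta_t$ and a reversible diffusion $X$, which we take stationary. The drift is linear in $\theta$, since
\[
L_{\theta'}f=L_\theta f+(\theta'-\theta)\cdot\Gamma(V,f).
\]
We often omit $\theta$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\mu)$. We study three classes of models.

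\smallskip
\noindent\textbf{(L) Langevin diffusions.} Here $A$ is the identity and, for some $K\ge0$, all the functions $U_\theta+K|x|^2/2$ are convex. We also ask that $U_\theta(x)\ge\delta_\theta|x|-C_\theta$ with $\delta_\theta>0$, which is automatic if $K=0$. An example with $K=0$ is the Dyson model on $\{x_1<\dots<x_d\}$, $d\ge2$, where
\[
U_\theta(x)=-\frac b2|x|^2-\beta\sum_{i<j}\log(x_j-x_i),\qquad \beta>0,\ b<0 .
\]

\noindent\textbf{(W) Wishart processes.} For $a>d-1$ and a symmetric negative definite $d\times d$ matrix $b$,
\[
\mathrm{d}X_t=\big(aI+\tfrac12(bX_t+X_tb)\big)\dd t+\sqrt{X_t}\dd B_t+\mathrm{d}B_t^\intercal\sqrt{X_t}.
\]
Here $E$ is the positive definite cone, $\Gamma(f)=2\tr(x(\nabla f)^2)$, and $\mu$ has density proportional to $(\det x)^{(a-d-1)/2}e^{\tr(bx)/2}$. The case $d=1$ is \eqref{cir}.

\smallskip
\noindent\textbf{(WF) Wright--Fisher diffusions.} On the simplex with $d$ types, in the coordinates $x_1,\dots,x_{d-1}$, we have $A=\operatorname{diag}(x)-xx^\intercal$. The measure $\mu$ is the Dirichlet law with parameter $\theta\in(0,\infty)^d$. Thus $Lx_k=\theta_k-|\theta|x_k$, where $|\theta|=\sum\theta_k$. In this model we assume that $\Delta\le1$.

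\smallskip
In (W) and (WF), our construction does give the usual processes. Indeed, polynomials are a core for the usual Dirichlet forms, and they have the same closure as $\cA$. To see this, fix $x_*\in E$ and approximate $f\in\cA$ by $f((1-\varepsilon)x+\varepsilon x_*)$. As $A$ is concave, these functions are Lipschitz and their $\Gamma$ is at most $\sup\Gamma(f)$.

Let $\Pi=\Pi_\theta$ be the law of $(X_0,X_\Delta)$, $\cC=C_c^\infty(E)+\dR$ and $\bar V=V-\mu(V)$. The \emph{score of a transition} is the function $S_\theta\in L^2(\Pi_\theta)^p$ such that
\begin{equation}\label{score}
\nabla_\theta\int F\dd\Pi_\theta=\int\big(\bar V(x)+S_\theta(x,y)\big)F(x,y)\dd\Pi_\theta,\qquad F\in\cC\otimes\cC .
\end{equation}
Set $I_\Delta=\int S_\theta S_\theta^\intercal\dd\Pi_\theta$, and define the symmetric matrix $J_\Delta$ by
\begin{equation}\label{defJ}
e^\intercal J_\Delta e=\min_f\Big\{\|e\cdot V-f\|^2+\frac\Delta2\,\cE(f)\Big\},\qquad e\in\dR^p .
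\end{equation}
By the spectral theorem, the minimizer is $e\cdot f^*$, where
\begin{equation}\label{fstar}
f^*=\big(1-\tfrac\Delta2L\big)^{-1}V,\qquad\text{and}\qquad (J_\Delta)_{jk}=\langle V_j-f^*_j,V_k\rangle .
\end{equation}

\begin{thm}\label{T1}
In the three classes, $S_\theta$ exists for every $\theta$. The Fisher information of the sample is $\Cov_\mu(V)+nI_\Delta$, and
\[
J_\Delta\le I_\Delta\le C_*J_\Delta,\qquad
C_*=\begin{cases}16(1+2K\Delta)^2&\text{in (L)},\\ 50\,d^2&\text{in (W)},\\ 160&\text{in (WF)}.\end{cases}
\]
\end{thm}

Since $x/(1+x)\le1-e^{-2x}\le2x/(1+x)$ for $x\geq 0$, the spectral theorem turns this into the following statement.

\begin{cor}\label{C1}
We have $\frac14D\le I_\Delta\le\frac12C_*D$, where $D$ is the covariance matrix of $V(X_\Delta)-V(X_0)$. Moreover, $I_\Delta\le C_*\Cov_\mu(V)$. In particular, observations of a log-concave Langevin diffusion never carry more than $16$ times the information of as many independent draws from $\mu_\theta$.
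\end{cor}

We turn to estimation. Call $f\in C^2(E)$ \emph{admissible} if, for all $\theta$, it lies in the domain of $L_\theta$ and $\Gamma(f,V)\in L^2(\mu_\theta)^p$. By It\^o's formula, the least squares equation with weight $\nabla f$ is $\int_0^TL_\theta f(X_t)\dd t=f(X_T)-f(X_0)$. We discretize the integral and drop the negligible right-hand side. With the notation $[g]_n=\frac1n\sum_{i=1}^ng(X_{i\Delta})$, the WLSE $\wh\theta_n$ associated with $f=(f_1,\dots,f_p)$ is thus the solution of the linear system
\begin{equation}\label{wlse}
[L_\theta f_j]_n=0,\qquad 1\le j\le p .
\end{equation}

\begin{thm}\label{T2}
Fix $\Delta$, $\theta_0$ and $\varepsilon>0$, and assume that the admissible functions form a core of $L_{\theta_0}$. Then there is an admissible $f$ such that, for all $\theta$ near $\theta_0$, the WLSE is strongly consistent and
\[
\sqrt n\,(\wh\theta_n-\theta)\xrightarrow{\mathcal L}\mathcal N(0,\Sigma),\qquad
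\Sigma\le(1+\varepsilon)J_\Delta^{-1}\le(1+\varepsilon)\,C_*\,I_\Delta^{-1}.
\]
\end{thm}

\begin{rem}
An admissible core is given by the polynomials in (W) and (WF), and by the symmetric polynomials in the Dyson model, since these spaces contain an eigenbasis. For smooth potentials on $\dR^d$, one may take $C_c^\infty(\dR^d)$, see \cite[Section 3.2]{BGL}.
\end{rem}

Next, we let $\Delta$ go to zero and make the weights explicit. Define a polynomial $r$ and two constants $\nu,\kappa>0$ by the table
\[
\begin{array}{l|ccc}
 & r&\nu&\kappa\\\hline
\text{Wishart}&\det x&(a-d+1)/2&-\tr b\\
\text{Wright--Fisher}&x_1&\theta_1&|\theta|-\theta_1\\
\text{Dyson}&\prod_{i<j}(x_j-x_i)^2&(1+\beta)/2&-b\,d(d-1)
\end{array}
\]
In each case $\nu$ is the natural parameter associated with $\log r$. The operator $\Gamma(r,\cdot)/r$ is respectively
\[
2\tr\nabla,\qquad \partial_1-x\cdot\nabla,\qquad 2\sum_{i<j}\frac{\partial_j-\partial_i}{x_j-x_i}.
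\]
Hence $q=\Gamma(r)/r$ and $\tilde q=\Gamma(r,q)/r$ are polynomials which do not depend on $\theta$. A direct computation, using in the last case that $\sqrt r$ is harmonic, gives
\begin{equation}\label{rq}
\Gamma(r)=rq,\qquad Lr=\nu q-\kappa r .
\end{equation}
The Feller condition for the boundary $\{r=0\}$ reads $\nu\ge1$. Solving \eqref{wlse} for $(\nu,\kappa)$ with the functions $\log(r+c)$ and $r$, we find
\begin{equation}\label{nuhat}
\wh\nu_n=\frac{[\,qr/(r+c)^2\,]_n}{[\,q/(r+c)\,]_n-e_n[q]_n},\qquad e_n=\frac{[\,r/(r+c)\,]_n}{[r]_n}.
\end{equation}

\begin{thm}\label{T3}
In any of these three models, assume that $\nu<1$, $\Delta\to0$ and $T\to\infty$. Set $v_n=\sqrt{T\Delta^{\nu-1}}$.
\begin{enumerate}
\item[(i)] For $c=\Delta$, the sequence $v_n(\wh\nu_n-\nu)$ is bounded in probability, locally uniformly in $\theta$.
\item[(ii)] This rate is minimax, even if the other parameters are known. Namely, there is $\delta>0$ such that, for large $n$, every estimator makes an error of at least $\delta/v_n$ with probability at least $1/4$, either under $\nu$ or under $\nu+2\delta/v_n$.
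\item[(iii)] If $c\to0$ and $\Delta/c\to0$, then
\[
\sqrt{Tc^{\nu-1}}\,(\wh\nu_n-\nu)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{2\nu\sin(\pi\nu)}{\pi\kappa\,\mu(r^{1-\nu})}\Big).
\]
\end{enumerate}
\end{thm}

No relation between $T$ and $\Delta$ is required. Our last result exploits the fact that $C_*$ is free of the dimension in (L).

\begin{thm}\label{T4}
In the Dyson model with $b=-1$ and $0<\beta<1$, the information about $\beta$ satisfies, for all $d\ge2$ and $\Delta\le1/d$,
\[
C_\beta^{-1}\,d\,(d\Delta)^{(1+\beta)/2}\le I_\Delta\le C_\beta\,d\,(d\Delta)^{(1+\beta)/2},
\]
where $C_\beta$ depends only on $\beta$.
\end{thm}

\begin{rem}
We do not claim that the values of $C_*$ are sharp, or that the WLSE is exactly efficient. Reversibility is used throughout, so that in the Heston model our results concern the observation of the variance process.
\end{rem}

\section{Asymptotic variance}

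\begin{lem}\label{Lvar}
Let $g\in L^2(\mu)$ be centered and let $f$ be in the domain of $L$. Then
\begin{align}
n\,\dE\big([g]_n^2\big)&\le\big\langle g,\coth(-\tfrac\Delta2L)g\big\rangle,\label{v1}\\
T\,\dE\big([Lf]_n^2\big)&\le\Delta\|Lf\|^2+2\cE(f),\label{v2}\\
\dE\Big(\int_0^Tg(X_t)\dd t-T[g]_n\Big)^2&\le4T\Delta\|g\|^2.\label{v3}
\end{align}
\end{lem}

\begin{proof}
We use the spectral resolution of $-L$, with variable $\lambda$, and put $x=\lambda\Delta$. Summing the covariances gives \eqref{v1}, as $\sum_{k\in\mathbb Z}e^{-|k|x}=\coth(x/2)$. Then \eqref{v2} follows from
\begin{equation}\label{coth}
\max(1,1/x)\le\coth x\le1+1/x .
\end{equation}
The bound \eqref{v3} is of the type studied in \cite{AC}. The variables $Y_i=\int_{(i-1)\Delta}^{i\Delta}(g(X_t)-g(X_{i\Delta}))\dd t$ satisfy $\dE Y_i^2\le4\Delta^2\|g\|^2$. For $i<j$, their covariance is the spectral integral of
\[
\Delta^2e^{-(j-i-1)x}\Big(\frac{1-e^{-x}}x-1\Big)\Big(\frac{1-e^{-x}}x-e^{-x}\Big)\le0 .\qedhere
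\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The last inequality is a consequence of Theorem \ref{T1}. For an admissible $f$, introduce the matrices
\[
G_{jk}=\mu(\Gamma(f_j,V_k)),\qquad \Omega_{jk}=\langle Lf_j,Lf_k\rangle+\tfrac2\Delta\cE(f_j,f_k),
\]
\[
\bar J_{jk}=\langle V_j-f_j,V_k-f_k\rangle+\tfrac\Delta2\cE(f_j,f_k).
\]
They are continuous in $\theta$, and $\bar J\ge J_\Delta$. Differentiating $\int L_\theta f\dd\mu_\theta=0$ gives $G_{jk}=-\langle Lf_j,V_k\rangle$.

The sampled chain is ergodic, because $\cE$ vanishes only on constants, and
\[
\wh\theta_n-\theta=-[\Gamma(f,V)]_n^{-1}[Lf]_n .
\]
If $G$ is invertible, strong consistency follows. By the theorem of Kipnis and Varadhan \cite{KV}, $\sqrt n[g]_n$ is asymptotically normal whenever the right-hand side of \eqref{v1} is finite, and this quantity is its limit variance. Hence the CLT holds, with $\Sigma\le G^{-1}\Omega G^{-\intercal}$.

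At $\theta_0$, let $f$ tend to $f^*$ in graph norm. Since $\frac\Delta2Lf^*=f^*-V$, we get
\[
G\to\tfrac2\Delta J_\Delta,\qquad \Omega\to\tfrac4{\Delta^2}J_\Delta,\qquad\bar J\to J_\Delta .
\]
So we can fix $f$ for which $G$ is invertible and $G^{-1}\Omega G^{-\intercal}<(1+\varepsilon)\bar J^{-1}$ at $\theta_0$. This persists near $\theta_0$, and $\bar J^{-1}\le J_\Delta^{-1}$.
\end{proof}

\section{Technical lemmas}

We write $\dv(u\nabla v)=uLv+\Gamma(u,v)$. If $h,u,v\in\cA$ and $v$ is in the domain of $L$, then
\begin{equation}\label{ipp}
\langle h,\dv(u\nabla v)\rangle=-\int u\,\Gamma(h,v)\dd\mu .
\end{equation}
The first two lemmas concern three elementary cases:
\begin{enumerate}
\item[(a)] model (L) on $\dR^d$, where $U_\theta$ is smooth and its derivatives of order at least two are bounded;
\item[(b)] model (WF);
\item[(c)] on $\dR^{d-1}\times(0,\infty)$, with $\delta>0>b$, the generator
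\begin{equation}\label{prod}
\frac12\sum_k(\partial_{y_k}^2+by_k\partial_{y_k})+2z\partial_z^2+(\delta+bz)\partial_z .
\end{equation}
\end{enumerate}
Denote the coordinates by $x_k$, and put $K=0$ in (b) and (c). In all cases, the vector fields $D_k=\Gamma(x_k,\cdot)$ commute. In (b), they are the partial derivatives in the variables $\log(x_k/x_d)$. The matrix $Q_{kl}=-D_l(Lx_k)$ equals $\nabla^2U_\theta$ in (a) and $|\theta|A$ in (b), while $0\le Q\le|b|A$ in (c). Therefore
\[
\Gamma^\sharp(f)=\big|A^{1/2}\nabla^2f\,A^{1/2}\big|^2+\nabla f^\intercal(Q+KI)\nabla f
\]
is a nonnegative quadratic form, where $|\cdot|$ is the Hilbert--Schmidt norm. For a finite family $v=(v_j)$, we denote by $\Gamma[v]$ and $\Gamma^\sharp[v]$ the associated Gram matrices.

\begin{lem}\label{Ldiv}
In (a), (b) and (c), if $u_j$ and $v_j$ are smooth and bounded, with bounded derivatives, then
\[
\Big\|\sum_j\dv(u_j\nabla v_j)\Big\|\le\Big(\int u^\intercal\Gamma^\sharp[v]\,u\dd\mu\Big)^{1/2}+\Big(\int\tr(\Gamma[u]\Gamma[v])\dd\mu\Big)^{1/2}.
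\]
\end{lem}

\begin{proof}
This is a Bochner-type computation. The normal component of $D_k$ vanishes linearly on each face of $E$, so no boundary term occurs, and the adjoint of $D_k$ is $D_k^*h=-D_kh-hLx_k$. It follows that $D_lD_k^*=D_k^*D_l+Q_{kl}$. Let $h=\sum_ju_j\nabla v_j$ and let $H$ be its Jacobian matrix. The function to be bounded is $-\sum_kD_k^*h_k$, and
\begin{align*}
\Big\|\sum_kD_k^*h_k\Big\|^2&=\int\big(\tr(HAHA)+h^\intercal Qh\big)\dd\mu\\
&\le\int\big(|A^{1/2}HA^{1/2}|^2+h^\intercal(Q+KI)h\big)\dd\mu .
\end{align*}
Write $H=\sum_ju_j\nabla^2v_j+\sum_j\nabla v_j\nabla u_j^\intercal$ and apply the triangle inequality.
\end{proof}

\begin{lem}\label{Lsm}
Let $0<s\le\Delta$. In (a), for $f\in\cC$ and $k=1+2K\Delta$,
\begin{equation}\label{sma}
\Gamma(P_sf)\le\frac k{2s}P_s(f^2),\qquad\int_0^\Delta sP_{\Delta-s}\Gamma^\sharp(P_sf)\dd s\le\frac k4P_\Delta(f^2).
\end{equation}
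In (b) and (c), for every bounded measurable $f$,
\begin{equation}\label{smb}
\Gamma(P_sf)\le\frac{k_1}sP_s(f^2),\qquad\Gamma^\sharp(P_sf)\le\frac{k_2}{s^2}P_s(f^2),
\end{equation}
with $(k_1,k_2)=(2,12)$ and $(1,3)$ respectively. In all cases $P_sf$ is smooth with bounded derivatives.
\end{lem}

\begin{proof}
Smoothness is classical in (a), and follows from the representations below in (b) and (c).

\textit{(a)} The reverse Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} gives $\Gamma(P_sf)\le K(1-e^{-2Ks})^{-1}P_s(f^2)$, and the constant is at most $K+1/(2s)$. Next, $\Gamma^\sharp=\Gamma_2+K\Gamma$. The function $\varphi(s)=P_{\Delta-s}((P_sf)^2)$ satisfies $\varphi'=-2P_{\Delta-s}\Gamma(P_sf)$ and $\varphi''=4P_{\Delta-s}\Gamma_2(P_sf)$. As $\varphi$ is nonnegative and nonincreasing, $\int_0^\Delta s\varphi''\le\varphi(0)$ and $-\int_0^\Delta s\varphi'\le\Delta\varphi(0)$. This gives \eqref{sma}.

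\textit{(b)} We use the following form of the transition law \cite{EG}. Let $M$ be the pure death process started from infinity with rates $\lambda_m=m(m-1+|\theta|)$. It has moments of all orders at positive times. Given $M_s=m$, draw $m$ independent types $\xi_i$ with law $x$. Then $X_s$ has the Dirichlet law whose parameter is $\theta$ plus the vector of type counts. Thus
\[
P_sf=\sum_m\dP(M_s=m)B_mf,\qquad B_mf(x)=\dE\,\phi(\xi_1,\dots,\xi_m),
\]
where $\phi$ is symmetric, does not depend on $x$, and satisfies $\dE\phi^2\le B_m(f^2)$. Let $\phi_1$ and $\phi_2$ be the kernels of order one and two in the Hoeffding decomposition of $\phi$ under the law $x$. Differentiating in $x$ gives
\[
\Gamma(B_mf)=m^2\,\dE\phi_1^2,\qquad|A^{1/2}\nabla^2B_mf\,A^{1/2}|^2=m^2(m-1)^2\,\dE\phi_2^2 .
\]
Since $m\dE\phi_1^2+\binom m2\dE\phi_2^2\le\dE\phi^2$, we obtain $\Gamma(B_mf)\le mB_m(f^2)$ and $\Gamma^\sharp(B_mf)\le2\lambda_mB_m(f^2)$.

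Now $y(s)=\dE M_s$ satisfies $y'=-\dE\lambda_{M_s}\le-y(y-1)$, so that $y(s)\le1+1/s$. As $\dE\lambda_{M_s}$ is nonincreasing, it is at most $(2/s)y(s/2)\le6/s^2$ for $s\le1$. We conclude by convexity of $\Gamma$ and $\Gamma^\sharp$.

\textit{(c)} Let $\gamma=|b|/(e^{|b|s}-1)$. At time $s$ the coordinates are independent. Each $y_k$ is Gaussian, and $z$ is a mixture of Gamma laws indexed by a Poisson variable whose mean is $\gamma/2$ times the starting value. Let $p_{k,1}$ and $p_{k,2}$ be the orthonormal polynomials of degree one and two in the Gaussian or Poisson variable attached to coordinate $k$. Put $\gamma_k=\gamma/2$ in the Gaussian case and $\gamma_k=\gamma$ in the Poisson case. Differentiating the Gaussian and Poisson weights, we get for $k\ne l$
\begin{gather*}
\sqrt{A_{kk}}\,\partial_kP_sf=\sqrt{\gamma_k}\,\dE[f(X_s)p_{k,1}],\qquad
A_{kk}\partial_k^2P_sf=\sqrt2\gamma_k\dE[f(X_s)p_{k,2}],\\
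\sqrt{A_{kk}A_{ll}}\,\partial_k\partial_lP_sf=\sqrt{\gamma_k\gamma_l}\,\dE[f(X_s)p_{k,1}p_{l,1}].
\end{gather*}
Bessel's inequality yields $\Gamma(P_sf)\le\gamma P_s(f^2)$ and $\Gamma^\sharp(P_sf)\le(2\gamma^2+|b|\gamma)P_s(f^2)$. Finally, $\gamma\le1/s$ and $|b|\gamma\le1/s^2$.
\end{proof}

Model (W) reduces to (c) through the splitting of Ahdida and Alfonsi \cite{AA}, whose proof we recall in the presence of mean reversion. After a rotation, $b=\operatorname{diag}(b_i)$. Let $x^{(i)}$ be the matrix $x$ without its $i$th row and column, and let $x_{\cdot i}$ be its $i$th column without $x_{ii}$. Set $y=(x^{(i)})^{-1/2}x_{\cdot i}$ and $z=x_{ii}-|y|^2=1/(x^{-1})_{ii}$.

\begin{lem}\label{Lsplit}
In (W), we have $L=\sum_{i=1}^dL_i$, where $L_i$ freezes $x^{(i)}$ and acts on $(y,z)$ as \eqref{prod} with $\delta=a-d+1$ and $b=b_i$. The reversible law of \eqref{prod} is the conditional law of $(y,z)$ given $x^{(i)}$ under $\mu$. Moreover, the forms $\Gamma_i$ and $\Gamma_i^\sharp$ of $L_i$ satisfy \eqref{smb} with $(k_1,k_2)=(1,3)$, where $P_s$ is the full Wishart semigroup.
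\end{lem}

\begin{proof}
For an integer $a\ge d$, write $X=N^\intercal N$, where the columns of $N$ are independent Ornstein--Uhlenbeck processes in $\dR^a$ with rates $|b_i|/2$. Let $L_i$ move the $i$th column only. Then $y$ gives the coordinates of its projection on the span of the other columns, and $z$ is its squared distance to this span. This gives \eqref{prod}, and the $L_i$ commute. The $L_i$ depend affinely on $a$, so these identities hold for all $a$.

The $L_i$ preserve the polynomials of degree at most $m$, for each $m$, and Wishart laws are determined by their moments. Hence $P_s$ is the product, in any order, of the semigroups $P^i_s$. Applying Lemma \ref{Lsm} to $P_s^i$ and to the function $\prod_{j\ne i}P_s^jf$, and then Jensen's inequality, proves the last assertion. The conditional law is read off from $\det x=z\det x^{(i)}$.
\end{proof}

\begin{lem}\label{Lapp}
In (L), there are models of type (a), with constants $K_m\to K$, such that $\mu_m\to\mu$ in total variation and the following holds. For $f\in\cC$, the functions $P^m_sf$ are uniformly Lipschitz on $[0,\Delta]\times\dR^d$, and converge to $P_sf$ locally uniformly on $[0,\Delta]\times E$.
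\end{lem}

\begin{proof}
The Hessian of $\inf_{y\in E}\{U_\theta(y)+m|x-y|^2/2\}$ lies between $-K/(1-K/m)$ and $m$. Let $U_m$ be a sufficiently fine mollification of this function. Then $U_m\to U_\theta$ on $E$, with locally bounded gradients, and $U_m\to\infty$ outside $\bar E$. The linear lower bound on $U_\theta$ gives $\mu_m\to\mu$ by dominated convergence.

We have $|\nabla P^m_sf|\le e^{K_ms}\|\nabla f\|_\infty$ and $|\partial_sP_s^mf|\le\|L_mf\|_\infty$, and both are bounded in $m$. Let $u$ be a subsequential limit. Every $h\in\cA$ extends to a bounded Lipschitz function on $\dR^d$. Passing to the limit in the weak form of the heat equation gives $\langle h,u_s-f\rangle=-\int_0^s\cE(h,u_t)\dd t$. This equation characterizes $u_s=P_sf$.
\end{proof}

By these lemmas, in all three classes, for $f\in\cC$ and $s\le\Delta$,
\begin{equation}\label{reg}
P_sf\in\cA,\qquad\Gamma(P_sf)\le C\|f\|_\infty^2/s,\qquad|LP_sf|\le\|Lf\|_\infty,
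\end{equation}
with $C$ independent of $\theta$.

\section{Proof of the information inequality}

Let $F(x,y)=\sum_jf_j(x)g_j(y)$ belong to $\cC\otimes\cC$, and denote by $\|F\|_\Pi$ its norm in $L^2(\Pi)$. Define
\[
Y_s=\sum_j\dv(P_sf_j\,\nabla P_{\Delta-s}g_j),\qquad\cR F=-\int_0^\Delta Y_s\dd s .
\]
By \eqref{reg}, $\cR F$ is a bounded function. We will see that the score is $\cR^*V$. By \eqref{ipp}, for $h\in\cA$,
\begin{equation}\label{weak}
\langle h,\cR F\rangle=\int_0^\Delta\!\!\int\sum_jP_sf_j\,\Gamma(h,P_{\Delta-s}g_j)\dd\mu\dd s .
\end{equation}
We use repeatedly the matrix inequality $P_sf\,P_sf^\intercal\le P_s(ff^\intercal)$, and the monotonicity of $\tr(MN)$ in the nonnegative matrices $M$ and $N$. We also note that, by reversibility,
\begin{equation}\label{norm}
\int\tr\big(P_s(ff^\intercal)P_{\Delta-s}(gg^\intercal)\big)\dd\mu=\|F\|_\Pi^2,\qquad0\le s\le\Delta .
\end{equation}

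\begin{prop}\label{P1}
For all $h\in\cA$ and $F\in\cC\otimes\cC$,
\[
\text{(i)}\quad\langle h,\cR F\rangle^2\le\frac\Delta2\cE(h)\|F\|_\Pi^2,\qquad\text{(ii)}\quad\|\cR F\|^2\le(C_*-1)\|F\|_\Pi^2 .
\]
\end{prop}

\begin{proof}
\textit{(i)} The function $\psi(s)=\int(P_{\Delta-s}g)^\intercal P_s(ff^\intercal)P_{\Delta-s}g\dd\mu$ is nonnegative, with $\psi(\Delta)=\|F\|_\Pi^2$ and
\[
\psi'(s)=2\int\tr\big(P_s(ff^\intercal)\Gamma[P_{\Delta-s}g]\big)\dd\mu\ge2\int(P_sf)^\intercal\Gamma[P_{\Delta-s}g]P_sf\dd\mu .
\]
It remains to apply the Cauchy--Schwarz inequality in \eqref{weak}.

\textit{(ii)} The function $Y_s$ contains two derivatives of $P_{\Delta-s}g$, and a direct estimate diverges as $s\to\Delta$. We avoid this by reversing time on the second half of the interval. Let
\[
Z_s=\sum_j\dv(P_{\Delta-s}g_j\,\nabla P_sf_j),\qquad w_s=\sum_jP_sf_j\,P_{\Delta-s}g_j .
\]
Then $\partial_sw_s=Z_s-Y_s$, so that
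\begin{equation}\label{split}
\cR F=w_\Delta-w_{\Delta/2}-\int_0^{\Delta/2}Y_s\dd s-\int_{\Delta/2}^\Delta Z_s\dd s .
\end{equation}
Since $w_s(X_s)=\dE[F(X_0,X_\Delta)\mid X_s]$ and $\langle h,P_{\Delta/2}h\rangle\ge0$,
\[
\langle h,w_\Delta-w_{\Delta/2}\rangle=\dE\big[F(X_0,X_\Delta)\big(h(X_\Delta)-h(X_{\Delta/2})\big)\big]\le\sqrt2\,\|h\|\,\|F\|_\Pi .
\]
Swapping the arguments of $F$ preserves $\|F\|_\Pi$ and exchanges the two integrals in \eqref{split}. It is thus enough to bound the second one.

In cases (a) and (b), Lemma \ref{Ldiv} gives $\|Z_s\|\le\alpha_s+\eta_s$, where
\begin{align*}
\alpha_s^2&=\int\tr\big(P_{\Delta-s}(gg^\intercal)\Gamma^\sharp[P_sf]\big)\dd\mu=\int g^\intercal\big(P_{\Delta-s}\Gamma^\sharp[P_sf]\big)g\dd\mu,\\
\eta_s^2&=\int\tr\big(\Gamma[P_{\Delta-s}g]\,\Gamma[P_sf]\big)\dd\mu .
\end{align*}
Applied to linear combinations, the bounds of Lemma \ref{Lsm} hold between Gram matrices. In case (a), together with \eqref{norm}, they yield
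\[
\int_0^\Delta s\,\alpha_s^2\dd s\le\frac k4\|F\|_\Pi^2,\qquad\eta_s\le\frac{k\,\|F\|_\Pi}{2\sqrt{s(\Delta-s)}} .
\]
Over $[\Delta/2,\Delta]$, the integral of $1/s$ is $\log2$ and that of $(s(\Delta-s))^{-1/2}$ is $\pi/2$. Therefore
\[
\|\cR F\|\le\Big(\sqrt2+\sqrt{k\log2}+\frac{k\pi}2\Big)\|F\|_\Pi\le3.82\,k\,\|F\|_\Pi .
\]
For a general model (L), take $h\in C_c^\infty(E)$ and use Lemma \ref{Lapp}. The right-hand side of \eqref{weak} converges along the approximation, since $P^m_sf$ converges locally uniformly and $\nabla P^m_{\Delta-s}g$ converges weakly-$*$. The norms of $h$ and $F$ converge as well. Hence the same bound holds.

In (WF), \eqref{smb} and \eqref{norm} give
\begin{equation}\label{Zs}
\|Z_s\|\le\Big(\frac{\sqrt{k_2}}s+\frac{k_1}{\sqrt{s(\Delta-s)}}\Big)\|F\|_\Pi .
\end{equation}
So the norm of $\cR$ is at most $\sqrt2+2\sqrt{12}\log2+2\pi\le12.6$.

In (W), $Z_s$ is the sum of the $d$ analogous terms built from the $L_i$. For each of them, apply Lemma \ref{Ldiv} conditionally on $x^{(i)}$, integrate, and use Lemma \ref{Lsplit}. Each term satisfies \eqref{Zs} with $(k_1,k_2)=(1,3)$. So the norm of $\cR$ is at most $\sqrt2+d(2\sqrt3\log2+\pi)\le7d$.

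In all three classes, the square of the bound is at most $C_*-1$.
\end{proof}

Thus $\cR$ extends to a bounded operator from $L^2(\Pi)$ to $L^2(\mu)$. For $g\in\cC$, and by continuity for $g\in L^2(\mu)$,
\begin{equation}\label{marg}
\cR(g\otimes1)=0,\qquad\cR(1\otimes g)=g-P_\Delta g .
\end{equation}

\begin{prop}\label{P2}
Equation \eqref{score} holds with $S_\theta=\cR^*V$. On every segment of $\Theta$, the density of the sample has a version which is absolutely continuous in $\theta$, with score
\begin{equation}\label{full}
\bar V(X_0)+\sum_{i=1}^nS_\theta(X_{(i-1)\Delta},X_{i\Delta}).
\end{equation}
The terms of this sum are orthogonal.
\end{prop}

\begin{proof}
Mark with a prime the objects attached to $\theta+\varepsilon e$. For $f,g\in\cC$ and $0<s<t\le\Delta$, let
\[
H^\varepsilon_s=\Gamma(P_s'f,P_{t-s}g)+P_s'f\,LP_{t-s}g .
\]
By \eqref{reg}, $|H^\varepsilon_s|\le C/\sqrt{s(t-s)}$ uniformly in $\varepsilon$. Since $\cA$ is contained in the domains of both forms,
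\[
\int H_s^\varepsilon\dd\mu=0,\qquad\frac{\mathrm d}{\mathrm ds}\int P_s'f\,P_{t-s}g\dd\mu'=-\int H_s^\varepsilon\dd\mu' .
\]
Consequently,
\begin{equation}\label{duh}
\int gP_t'f\dd\mu'-\int gP_tf\dd\mu=\int\Big(fP_tg-\int_0^tH_s^\varepsilon\dd s\Big)\dd(\mu'-\mu).
\end{equation}
The right-hand side is $O(\varepsilon)$. Hence $P'_tf\to P_tf$ weakly-$*$ in $L^\infty(\mu)$ for each $t$. By \eqref{reg}, the same is true of $A^{1/2}\nabla P_t'f$, and thus of $H_s^\varepsilon$. Moreover, $(\mathrm d\mu'/\mathrm d\mu-1)/\varepsilon\to e\cdot\bar V$ in $L^1(\mu)$. Divide \eqref{duh} by $\varepsilon$ and take $t=\Delta$. As $\cR F$ is centered, the limit is \eqref{score}.

The laws $\Pi_\theta$ have densities $\pi_\theta$ by local ellipticity. Parametrize a segment of direction $e$ by $u$, and let $\sigma_u=e\cdot(\bar V(x)+S(x,y))$. By Proposition \ref{P1}, $\sigma_u\pi_u$ is bounded in $L^1(E^2)$. Integrating \eqref{score} gives $\pi_u=\pi_0+\int_0^u\sigma_v\pi_v\dd v$ in $L^1(E^2)$, which provides an absolutely continuous version. The density of the sample is $\prod_i\pi_u(x_{i-1},x_i)$ divided by the invariant densities at $x_1,\dots,x_{n-1}$. The product rule gives \eqref{full}. Finally, the first identity in \eqref{marg} means that $\dE[S_\theta(X_0,X_\Delta)\mid X_0]=0$, which gives orthogonality.
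\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Replacing $V$ by $e\cdot V$, we may assume that $V$ is scalar, so that $I_\Delta=\|\cR^*V\|_\Pi^2$. For $f\in\cA$, Proposition \ref{P1} gives
\[
\sqrt{I_\Delta}\le\sqrt{C_*-1}\,\|V-f\|+\sqrt{\tfrac\Delta2\cE(f)}\le\sqrt{C_*}\,\Big(\|V-f\|^2+\tfrac\Delta2\cE(f)\Big)^{1/2}.
\]
Taking the infimum over $f$ proves the upper bound.

For the lower bound, let $g=(1+P_\Delta)^{-1}V$ and $F(x,y)=g(y)-P_\Delta g(x)$. By \eqref{marg}, both $\langle V,\cR F\rangle$ and $\|F\|_\Pi^2$ are equal to $\langle V,\tanh(-\frac\Delta2L)V\rangle$. By the Cauchy--Schwarz inequality, this number is at most $I_\Delta$. By \eqref{coth} and \eqref{fstar}, it is at least $J_\Delta$.
\end{proof}

\section{Proof of the optimal rate and of the asymptotic normality}

In this section $\nu<1$ and $\Delta\le c\le 1$, and all estimates are locally uniform in $\theta$. The action of $L$ on polynomials, symmetric in the Dyson case, shows that its spectral gap is $\min|b_i|$, $|\theta|$ or $|b|$ in the three models. By \eqref{v1}, $[g]_n-\mu(g)=O_\dP(T^{-1/2}\|g\|)$. For $\phi\ge0$, set
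\[
m(\phi)=\int_0^\infty\phi(y)y^{\nu-1}\dd y,\qquad\phi_c(y)=c^{-1}\phi(y/c).
\]

\begin{lem}\label{Llln}
For every measurable $\phi\ge0$,
\begin{equation}\label{occ}
\mu(q\,\phi(r))+\mu(q^2\phi(r))\le C\,m(\phi).
\end{equation}
If $\phi(y)$ is $1/(1+y)$ or $y/(1+y)^2$, then, as $c\to0$ and $T\to\infty$,
\[
c^{1-\nu}[q\,\phi_c(r)]_n\xrightarrow{\dP}\kappa\,\mu(r^{1-\nu})\,m(\phi).
\]
The same limit holds for the continuous time average over $[0,T]$.
\end{lem}

\begin{proof}
For $\phi$ smooth and bounded with bounded derivatives, define $u$ by $u(0)=0$ and $u'(y)=y^{-\nu}\int_0^y\phi(z)z^{\nu-1}\dd z$. This function is smooth on $[0,\infty)$, and
\[
yu''+\nu u'=\phi,\qquad0\le yu'(y)\le m(\phi)y^{1-\nu}.
\]
The function $u(r)$ lies in the domain of $L$, since its flux through $\partial E$ vanishes. By \eqref{rq},
\begin{equation}\label{poi}
L(u(r))=q\,\phi(r)-\kappa\,ru'(r).
\end{equation}
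Integrating against $1$ and against $q$, we find
\[
\mu(q\,\phi(r))=\kappa\,\mu(ru'(r)),\qquad\mu(q^2\phi(r))=\mu\big((\kappa q-\tilde q)ru'(r)\big).
\]
This proves \eqref{occ} for smooth $\phi$, hence as an inequality between measures on $(0,\infty)$. In particular, $\mu(qr^{1-2\nu})\le C$.

Now let $u_c$ be associated with $c^{1-\nu}\phi_c$, and note that $m(c^{1-\nu}\phi_c)=m(\phi)$. We have
\[
\cE(u_c(r))\le m(\phi)^2\mu(qr^{1-2\nu})\le C,\qquad\|L(u_c(r))\|^2\le Cc^{-\nu},
\]
the latter by \eqref{occ}. Hence $[L(u_c(r))]_n=O_\dP(T^{-1/2})$ by \eqref{v2}. Furthermore,
\[
0\le m(\phi)r^{1-\nu}-ru_c'(r)\le r^{1-\nu}\int_{r/c}^\infty z^{\nu-2}\dd z=\frac{c^{1-\nu}}{1-\nu}.
\]
The convergence now follows from \eqref{poi}. It carries over to the time average by \eqref{v3}, since $\Delta\|c^{1-\nu}q\,\phi_c(r)\|^2\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $f_c=\log(r+c)$ and $\Lambda=\pi\kappa\,\mu(r^{1-\nu})/\sin(\pi\nu)$. Denote by $D_n$ the denominator in \eqref{nuhat}. We have
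\[
\Gamma(f_c)=\frac{qr}{(r+c)^2},\qquad Lf_c=\frac{\nu q-\kappa r}{r+c}-\frac{qr}{(r+c)^2},
\]
and therefore
\begin{equation}\label{err}
\wh\nu_n-\nu=-D_n^{-1}\big([Lf_c]_n-e_n[Lr]_n\big).
\end{equation}
Here $0\le e_n\le1/[r]_n=O_\dP(1)$ and $[Lr]_n=O_\dP(T^{-1/2})$. The two functions of Lemma \ref{Llln} have $m(\phi)=\pi/\sin(\pi\nu)$ and $\nu\pi/\sin(\pi\nu)$ respectively. In particular, $c^{1-\nu}D_n\to\Lambda$ in probability. By \eqref{occ},
\begin{equation}\label{fc}
\cE(f_c)\le Cc^{\nu-1},\qquad\|Lf_c\|^2\le Cc^{\nu-2}.
\end{equation}

\textit{(i)} By \eqref{v2} and \eqref{fc}, $[Lf_c]_n=O_\dP(\sqrt{c^{\nu-1}/T})$. Insert this in \eqref{err} with $c=\Delta$.

\textit{(iii)} By \eqref{v3} and \eqref{fc},
\[
T[Lf_c]_n=f_c(X_T)-f_c(X_0)-M_T+O_\dP\big(\sqrt{T\Delta c^{\nu-2}}\big),
\]
where $M$ is a continuous martingale with bracket $2\int_0^\cdot\Gamma(f_c)(X_t)\dd t$. By stationarity, $f_c(X_T)$ and $f_c(X_0)$ are $O_\dP(1)$. Thus all terms except $M_T$ are $o_\dP(\sqrt{Tc^{\nu-1}})$. By Lemma \ref{Llln}, $\langle M\rangle_T/(Tc^{\nu-1})\to2\nu\Lambda$. The CLT for continuous martingales and \eqref{err} give the limit $\mathcal N(0,2\nu/\Lambda)$.

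\textit{(ii)} Write $r=\prod_jr_j$, where the $r_j$ are respectively the eigenvalues of $x$, the single factor $x_1$, and the squared differences of the particles. In each case,
\[
\mu(r_j\le y)\le Cy^\nu .
\]
This is clear from the density in the last two models. In (W), if an eigenvalue is at most $y$, then one of the variables $1/(x^{-1})_{ii}$ is at most $dy$, and these have Gamma laws of shape $\nu$.

Take $f=\sum_j\log(r_j+\Delta)$ in \eqref{defJ}. As $\Gamma(f)\le C\sum_j(r_j+\Delta)^{-1}$, the entry of $J_\Delta$ corresponding to $\nu$ is at most
\[
C\sum_j\int\Big(\log^2\Big(1+\frac\Delta{r_j}\Big)+\frac\Delta{r_j+\Delta}\Big)\dd\mu\le C\Delta^\nu .
\]
By Theorem \ref{T1}, the information of the sample is at most $Cv_n^2$ on the segment $[\nu,\nu+2\delta/v_n]$. By Proposition \ref{P2}, the $L^1$ distance between the two extreme laws is at most the integral of the square root of the information, hence at most $C\delta$. For small $\delta$ it is at most $1$, and the two error probabilities of any test then add up to at least $1/2$.
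\end{proof}

\section{Proof of the bounds for the Dyson model}

By Theorem \ref{T1}, it suffices to prove Theorem \ref{T4} for $J_\Delta$, which is a question about $\mu$ alone. Constants now depend only on $\beta$, and $\nu=(1+\beta)/2$. Write $\ell_{ij}=|x_j-x_i|$ and $V=\sum_{i<j}\log\ell_{ij}$. For $0<c\le1/d$, set
\[
w_{ij}=\frac c{\ell_{ij}^2+c},\qquad W_i=\sum_{j\ne i}w_{ij},\qquad\Phi_c=\sum_{i<j}w_{ij}.
\]

Let $\psi$ be smooth and even and let $f=\sum_{i<j}\psi(\ell_{ij})$. Then
\[
\Gamma(V,f)=2\sum_{i<j}\frac{\psi'(\ell_{ij})}{\ell_{ij}}+\sum_{i<j<k}\tau(\ell_{ij},\ell_{jk}),
\]
where
\[
\tau(u,v)=\frac{(u+v)^2\psi'(u+v)-u^2\psi'(u)-v^2\psi'(v)}{uv(u+v)} .
\]
In the two cases used below, $\ell\psi'(\ell)$ increases from $0$ to $1$. Then $\tau\ge0$, and the identity $\mu(Lf)=0$ gives
\begin{equation}\label{loop}
\mu\Big(2\sum_{i<j}\psi''(\ell_{ij})+\beta\,\Gamma(V,f)\Big)\le\frac{d^2}2 .
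\end{equation}

\begin{lem}\label{Lrep}
Let $f_c=\frac12\sum_{i<j}\log(\ell_{ij}^2+c)$. Then
\[
\mu(\Phi_c)+c\,\cE(f_c)\le Cd(dc)^\nu .
\]
\end{lem}

\begin{proof}
First take $\psi'(\ell)=\ell/(\ell^2+c)$, so that $f=f_c$. With $R=(u^2+c)(v^2+c)((u+v)^2+c)$, one finds
\[
\tau(u,v)=c\,(u^2+uv+v^2+3c)/R .
\]
The same triple contributes $2c(u^2+uv+v^2)/R$ to $\Gamma(f_c)$, and $2c^2(2u^2+2uv+2v^2+3c)/R$ to $\sum_iW_i^2$. Comparing the pair terms as well, we get
\[
\Gamma(f_c)\le2\Gamma(V,f_c),\qquad\frac4d\Phi_c^2\le\sum_iW_i^2\le4c\,\Gamma(V,f_c).
\]
Since $|\psi''|\le1/(\ell^2+c)$, inequality \eqref{loop} yields
\begin{equation}\label{d1}
\max\Big(\frac{\mu(\Phi_c)^2}d,\ \frac c2\cE(f_c)\Big)\le\frac1\beta\Big(2\mu(\Phi_c)+\frac{cd^2}2\Big).
\end{equation}
In particular, $\mu(\Phi_{1/d})\le Cd$.

Next take $\psi'(\ell)=\ell(\ell^2+c)^{-\nu}(\ell^2+1/d)^{\nu-1}$. As $1+\beta=2\nu$,
\[
\psi''+\beta\frac{\psi'}\ell=\frac{2\psi'}\ell\Big(\frac{\nu c}{\ell^2+c}-\frac{(1-\nu)\ell^2}{\ell^2+1/d}\Big)\ge\frac{\nu d}{2(dc)^{\nu}}\mathbf 1_{\ell^2\le c}-\frac2{\ell^2+1/d}.
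\]
By \eqref{loop} and $\tau\ge0$, the mean number of pairs with $\ell_{ij}^2\le c$ is at most $Cd(dc)^\nu$, for every $c\le1/d$. Finally,
\[
\frac c{\ell^2+c}\le\int_0^{1/d}\mathbf 1_{\ell^2\le y}\frac{c\dd y}{(y+c)^2}+\frac{2c}{\ell^2+1/d}.
\]
Summing over pairs gives $\mu(\Phi_c)\le Cd(dc)^\nu+2dc\,\mu(\Phi_{1/d})\le Cd(dc)^\nu$. The bound on $\cE(f_c)$ follows from \eqref{d1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Take $c=\Delta/2$. We have
\begin{equation}\label{hess}
v^\intercal\nabla^2U_\theta\,v=|v|^2+\beta\sum_{i<j}(v_j-v_i)^2/\ell_{ij}^2,
\end{equation}
and $v\cdot\nabla(V-f_c)=\sum_{i<j}w_{ij}(v_j-v_i)/\ell_{ij}$. The Brascamp--Lieb inequality \cite{BL} states that $\Var_\mu(g)\le\mu(\nabla g^\intercal(\nabla^2U_\theta)^{-1}\nabla g)$. Here it gives
\[
\Var_\mu(V-f_c)\le\beta^{-1}\mu\Big(\sum_{i<j}w_{ij}^2\Big)\le\beta^{-1}\mu(\Phi_c).
\]
With Lemma \ref{Lrep}, this proves that $J_\Delta\le Cd(dc)^\nu$.

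For the lower bound, we may assume that $dc$ is small, as $J_\Delta$ increases with $\Delta$. We use a vector field which separates the isolated close pairs. For $i<d$, let
\[
g_i=x_{i+1}-x_i,\qquad m_i=\frac{x_i+x_{i+1}}2,\qquad\sigma_i=\sum_{k\ne i,i+1}(x_k-m_i)^{-2}.
\]
Fix a smooth $\chi$ on $[0,\infty)$ with $\mathbf 1_{[0,1/2]}\le\chi\le\mathbf 1_{[0,1]}$. With $(e_i)$ the canonical basis, put
\[
h_i=g_i\,\chi(g_i^2/c)\,\chi(c\sigma_i),\qquad\zeta=\sum_ih_i(e_{i+1}-e_i).
\]
On the support of $h_i$, we have $g_i\le\sqrt c$, and the other particles are at distance at least $\sqrt c$ from $m_i$. Also, $|\nabla\sigma_i|\le C\sigma_i^{3/2}$. It follows that
\begin{equation}\label{zeta}
|\nabla h_i|+h_i/\sqrt c\le C\mathbf 1_{g_i^2\le c},\qquad|\zeta_j|\le4\min(\sqrt c,\ell_{jk})\quad(k\ne j).
\end{equation}
For small $|t|$, the map $x\mapsto x+t\zeta(x)$ is thus a bi-Lipschitz bijection of $E$. Differentiate the change of variables formula once and twice at $t=0$. With $\omega=\sum_j\partial_j\zeta_j-\zeta\cdot\nabla U_\theta$, we obtain $\mu(\zeta\cdot\nabla f)=-\langle f,\omega\rangle$ for $f\in\cA\cup\{V\}$, and
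\[
\|\omega\|^2=\mu\big(\tr((\nabla\zeta)^2)+\zeta^\intercal\nabla^2U_\theta\,\zeta\big).
\]
By \eqref{hess} and \eqref{zeta}, $\|\omega\|^2+\mu(|\zeta|^2)/c\le C\mu(\Phi_c)$. Writing $V=(V-f)+f$ and using the Cauchy--Schwarz inequality, we deduce that
\begin{equation}\label{dual}
\mu(\zeta\cdot\nabla V)^2\le C\,d(dc)^\nu\,J_\Delta .
\end{equation}

It remains to show that $\mu(\zeta\cdot\nabla V)\ge d(dc)^\nu/C$. On the support of $h_i$,
\[
(\partial_{i+1}-\partial_i)V=\frac2{g_i}-\sum_{k\ne i,i+1}\frac{g_i}{(x_k-m_i)^2-g_i^2/4}\ge\frac2{g_i}-\frac43g_i\sigma_i\ge\frac2{3g_i}.
\]
Given $m_i$ and the other particles, the density of $g_i$ is $g^\beta$ times a nonincreasing function of $g$. So its conditional distribution function, divided by $g^{2\nu}$, is nonincreasing. Hence
\begin{align*}
\mu(\zeta\cdot\nabla V)&\ge\frac23\sum_i\mu\big(g_i^2\le\tfrac c2,\ c\sigma_i\le\tfrac12\big)\\
&\ge\frac{(dc)^\nu}C\sum_i\mu\big(g_i\le64/\sqrt d,\ c\sigma_i\le\tfrac12\big).
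\end{align*}
There are at least $d/2$ gaps. Since $\mu(|x|^2)=d+\beta d(d-1)/2\le d^2$, on average at most $d/8$ of them have an endpoint outside $[-4\sqrt d,4\sqrt d]$. At most $d/8$ of the others exceed $64/\sqrt d$. Finally, $c\sigma_i>1/2$ implies $W_i+W_{i+1}>1/3$, by subadditivity of $t/(1+t)$. This happens for at most $12\Phi_c$ indices, and $12\mu(\Phi_c)\le d/8$ when $dc$ is small. The last sum is therefore at least $d/8$, and \eqref{dual} completes the proof.
\end{proof}

\section{Choice of the constant $c$}

We come back to the CIR process with $a<2$, for which $r=x$, $q=2$ and $\nu=a/2$. Fix $c$ and $\Delta$ and let $n\to\infty$. Denote by $e$ and $D$ the limits of $e_n$ and $D_n$, and let $f=\log(x+c)-ex$. By \eqref{err}, the asymptotic variance of $\sqrt T(\wh\nu_n-\nu)$ is
\[
\Delta D^{-2}\big\langle Lf,\coth(-\tfrac\Delta2L)Lf\big\rangle .
\]
By \eqref{coth}, it is within a factor $2$ of $(\Delta\|Lf\|^2+2\cE(f))/D^2$. The substitution $x=cy$ in the Gamma density shows that, for small $c$, both $D$ and $\cE(f)$ are of exact order $c^{\nu-1}$, while $\|Lf\|^2$ is of exact order $c^{\nu-2}$. Uniformly in $\Delta$, the variance is thus of exact order
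\[
c^{1-a/2}+\Delta\,c^{-a/2}.
\]
As $c$ decreases, this quantity falls until $c$ is of order $\Delta$, and then blows up. This is the shape observed in the simulations of \cite{dR}, and for the estimator \eqref{nuhat} it is present even when the process is sampled exactly. By Theorem \ref{T3}, the choice $c=\Delta$, which requires no knowledge of the parameters, attains the best rate available to any estimator.

\end{document}
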